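# Consistency and Efficiency of Sensitivity Analysis with General Treatment Types: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Design sensitivity and Bahadur-Rosenbaum efficiency describe how well a test withstands unmeasured confounding in a large matched study. Heng, Chiu and Kang (2024) obtained formulas for both quantities for rank tests with continuous treatments. Their derivation uses ten lemmas, three derivatives of a random cumulant generating function, and two external theorems on large deviations and attained significance levels. We prove both formulas from the strong law of large numbers, after one application of the Glivenko-Cantelli theorem. The key step compares the worst-case assignment law with a law that involves neither the ranks nor the sample-dependent sensitivity parameter. The proof needs weaker assumptions than the original and gives the exact slope almost surely.

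## 1 Introduction

### 1.1 Background: Two Measures of Robustness in Matched Observational Studies

A sensitivity analysis reports the largest $p$-value compatible with a given amount of hidden bias. Under a fixed alternative, this $p$-value tends to zero when the allowed bias is below a threshold, the *design sensitivity* (Rosenbaum, 2004). Its exponential rate of decay determines the *Bahadur-Rosenbaum efficiency* (Rosenbaum, 2015).

Both notions began with binary treatments. Zhang, Small and Heng (2024) found the design sensitivity for continuous treatments with binary outcomes. Heng, Chiu and Kang (2024), henceforth HCK, treated matched pairs with general outcomes. Their main result is a pair of formulas: one for design sensitivity (their Theorem 3.4) and one for the exact slope (the theorem of their Section 3.3, called Theorem 3.5 in their supplement). Frazier, Heng and Zhou (2026) have since given a slope of the same form for binary treatments with several outcomes. We know of no proof of the HCK formulas other than the original.

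### 1.2 Motivation: Two Sources of Dependence Between Pairs

Each rank score depends on the whole sample. So does each worst-case assignment probability, once the average bias over pairs is fixed. HCK carry both kinds of dependence through the cumulant generating function and its derivatives in order to apply a theorem of Plachky (1971). They then reach the observed $p$-value through a theorem of Raghavachari (1970).

This machinery can be avoided. With $I$ pairs, replacing ranks by their population values changes the statistic by $o(I)$. Replacing the sensitivity parameter by its limit changes the log probability of an assignment by $o(I)$. Both bounds hold *simultaneously for all $2^I$ assignments*, so both replacements can be made once, inside a single likelihood ratio.

### 1.3 Our Contributions: Both Formulas from the Law of Large Numbers

We prove both HCK theorems in full; Table 1 compares the two arguments.

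- First, we obtain the exact slope by summing one likelihood ratio over the tail event. No large deviation theorem is invoked, and no generating function is differentiated.
- Second, we write the two defining equations in terms of one monotone function. This replaces six lemmas on continuity, monotonicity and limits by one observation.
- Third, the same proof covers discrete treatments and unbounded scores with a finite mean.

**Table 1.** Ingredients and scope of the two proofs.

| | HCK, Appendices A.3–A.4 | This work |
|---|---|---|
| Supporting lemmas | Ten | One |
| Derivatives of the cumulant generating function | Three | None |
| Specialized theorems cited | Plachky; Raghavachari | None |
| Rank score function | Bounded gradient, positive on $(0,1]^2$ | Continuous, nonnegative |
| Convergence to the slope | In probability | Almost sure |

Several ingredients are borrowed. The exponential change of measure goes back to Cramér (1938) and Chernoff (1952). Tilting slightly past the threshold is a textbook device (Durrett, 2019, Section 2.7), as is approximating a rank statistic by an independent sum (Hájek and Šidák, 1967). Without hidden bias, slopes of signed rank tests were found by Klotz (1965), and Nguyen Van Ho (1976) derived them under weaker assumptions. The Glivenko-Cantelli step is taken from HCK. Our design sensitivity argument streamlines the comparison of means used by Rosenbaum (2004) and HCK. Our addition is the direct comparison in Appendix A.3, which handles the ranks, the random sensitivity parameter and the random observed statistic together.

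## 2 Review

### 2.1 Matched Pairs and Sign-Score Statistics

Let the doses and outcomes $(Z_{i1},Z_{i2},Y_{i1},Y_{i2})$, $i=1,2,\dots$, be independent and identically distributed (iid), with $Z_{i1}\ne Z_{i2}$. For a bijective dose link $\phi$, put
$$
d_i=|\phi(Z_{i1})-\phi(Z_{i2})|,\qquad A_i=\mathbf 1\{(Z_{i1}-Z_{i2})(Y_{i1}-Y_{i2})>0\}.
$$
A sign-score statistic is $T=\sum_{i=1}^I q_{I,i}A_i$, with scores $q_{I,i}\ge0$ computed from the first $I$ pairs. Each score has a population version $q_i\ge 0$, a fixed function of pair $i$ alone. Set $\mu=E(q_iA_i)$.

Let $F_Z$ and $F_Y$ be the distribution functions of $|Z_{i1}-Z_{i2}|$ and $|Y_{i1}-Y_{i2}|$. The rank tests of HCK have
$$
q_i=\psi\big(F_Z(|Z_{i1}-Z_{i2}|),\,F_Y(|Y_{i1}-Y_{i2}|)\big),\tag{1}
$$
which they denote by $\psi_i^*$. The score $q_{I,i}$ is the same expression with empirical distribution functions in place of $F_Z$ and $F_Y$.

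### 2.2 Sensitivity Analysis and Its Power

Define
$$
J_I(g)=I^{-1}\sum_{i=1}^I e^{gd_i},\qquad J(g)=E(e^{gd_i}).
$$
An analysis on the $\gamma$-scale fixes $\gamma\ge0$ and uses $\gamma_I=\gamma$. An analysis on the $\overline\Gamma$-scale fixes $\overline\Gamma\ge1$ and uses the solution $\gamma_I$ of $J_I(\gamma_I)=\overline\Gamma$. In that case $\gamma$ denotes the solution of $J(\gamma)=\overline\Gamma$, which HCK write as $\widetilde\gamma$.

Let $\operatorname{expit}(x)=e^x/(1+e^x)$. Given the data, let $P_I$ be the law on $\{0,1\}^I$ with independent coordinates of means $p^+_{I,i}=\operatorname{expit}(\gamma_Id_i)$. The worst-case $p$-value (Rosenbaum, 1989; HCK, Appendix A.4) is
$$
p_I=P_I\{b:S(b)\ge T\},\qquad S(b)=\sum_{i=1}^I q_{I,i}b_i .
$$
Tied outcomes are discussed in Section 4. The normal approximation to $p_I$ is $1-\Phi(N_I/\sigma_I)$, where
$$
N_I=\sum_{i=1}^I q_{I,i}(A_i-p^+_{I,i}),\qquad \sigma_I^2=\sum_{i=1}^I q_{I,i}^2\,p^+_{I,i}(1-p^+_{I,i}).
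$$
The power at level $\alpha\in(0,1)$ is the probability that the reported $p$-value, exact or approximate, is at most $\alpha$.

## 3 One Function for Consistency and Efficiency

Both formulas involve the function
$$
m(g,t)=E\big[q_i\operatorname{expit}(gd_i+tq_i)\big].
$$
The regularity conditions and all proofs are in Appendix A. Remark 1 there checks that the assumptions of HCK imply ours.

### 3.1 Generalized Design Sensitivity

**Theorem 3.1 (Design Sensitivity Formula).** *Under Conditions 1–3, $m(\cdot,0)$ is strictly increasing, and the equation*
$$
E\big[q_i\operatorname{expit}(\gamma_*d_i)\big]=\mu
$$
*has a unique solution $\gamma_*\in(0,\infty)$. On either scale, and with either the exact or the approximate $p$-value, the power tends to one if $\gamma<\gamma_*$ and to zero if $\gamma>\gamma_*$. The threshold on the $\overline\Gamma$-scale is thus $\overline\Gamma_*=E(e^{\gamma_*d_i})$.*

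The threshold is the bias at which the worst-case mean of the statistic catches up with its mean under the alternative.

### 3.2 Generalized Bahadur-Rosenbaum Efficiency

With $\widetilde p_i=\operatorname{expit}(\gamma d_i)$ and $\ell(x)=\log(1+e^x)$, the two functions used by HCK simplify to
$$
\omega_0(t)=E\log\big(\widetilde p_ie^{tq_i}+1-\widetilde p_i\big)=E\big[\ell(\gamma d_i+tq_i)-\ell(\gamma d_i)\big],
$$
$$
\omega_1(t)=E\left[\frac{\widetilde p_i\,q_ie^{tq_i}}{\widetilde p_ie^{tq_i}+1-\widetilde p_i}\right]=m(\gamma,t).
$$

**Theorem 3.2 (Exact Slope Formula).** *Assume Conditions 1–3, and let $0\le\gamma<\gamma_*$, or equivalently $1\le\overline\Gamma<\overline\Gamma_*$. Then $\omega_1(t)=\mu$ has a unique solution $\widetilde t$, which is positive. On either scale,*
$$
-I^{-1}\log p_I\longrightarrow\mu\widetilde t-\omega_0(\widetilde t)\qquad\text{almost surely}.
$$
*Hence the exact slope is $\Upsilon=2\{\mu\widetilde t-\omega_0(\widetilde t)\}$.*

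Adding $\widetilde tq_i$ to the log odds in each pair makes the observed value of $T/I$ typical. The limit above is the log likelihood ratio per pair of this change.

## 4 Discussion: Extensions

The proofs never use continuity of the doses, so binary and ordinal treatments are included. If $q_{I,i}=q_i$, as for the permutation $t$-test and its dose-weighted version, Condition 2 asks only for a finite mean. This gives explicit conditions and proofs for the formulas outlined in Appendices B.1 and B.2 of HCK.

Our definition of $p_I$ keeps pairs with tied outcomes in the bounding statistic, as do the formulas and proofs of HCK. The sharp bound omits these pairs, which amounts to multiplying $q_{I,i}$ and $q_i$ by $\mathbf 1\{Y_{i1}\ne Y_{i2}\}$. This preserves Condition 2. Both theorems therefore apply to the modified scores whenever these satisfy Condition 3.

## Appendix A: Proofs

Sums run over $1\le i\le I$. Limits of random quantities, including $o(I)$ terms, hold almost surely.

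### A.1: Regularity Conditions and the Defining Equations

**Condition 1 (Doses).** $d_i>0$ almost surely, and $J(g)<\infty$ for every $g$.

**Condition 2 (Scores).** $E(q_i)<\infty$, and $\Delta_I:=\sum|q_{I,i}-q_i|=o(I)$.

**Condition 3 (Effect).** $E(q_i)/2<\mu<E(q_i)$.

**Remark 1.** For the rank scores (1), Conditions S1–S4 of HCK imply Conditions 1–3.

- Their S1 makes $d_i$ bounded, and $d_i>0$ because $\phi$ is injective. This gives Condition 1.
- Their S3 makes $\psi$ continuous on $[0,1]^2$, hence bounded and uniformly continuous. By the Glivenko-Cantelli theorem, the empirical distribution functions converge uniformly to $F_Z$ and $F_Y$, with or without atoms. So $\max_{i\le I}|q_{I,i}-q_i|\to0$, which gives Condition 2.
- Their S2 gives an event of positive probability on which both arguments of $\psi$ in (1) are positive, and S3 makes $q_i>0$ there. Their S4 says that $1/2<E(A_i\mid q_i)<1$ almost surely on $\{q_i>0\}$. Multiplying by $q_i$ and taking expectations gives Condition 3.

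**Lemma 1.** *Assume Conditions 1–3.*

*(a) The function $m$ is continuous and strictly increasing in each argument. There is a unique $\gamma_*>0$ with $m(\gamma_*,0)=\mu$. For $\gamma<\gamma_*$, there is a unique $\widetilde t>0$ with $m(\gamma,\widetilde t)=\mu$.*

*(b) The functions $J_I$ and $J$ are increasing bijections from $[0,\infty)$ onto $[1,\infty)$, and $\gamma_I\to\gamma$.*

*Proof.* (a) The integrand of $m$ is continuous and dominated by $q_i$. It increases strictly in each argument on $\{q_i>0\}$, an event of positive probability by Condition 3. It tends to $q_i$ as either argument tends to infinity. Thus $m$ is continuous, increases strictly, and tends to $E(q_i)>\mu$ in each argument. Now $m(0,0)=E(q_i)/2<\mu$ yields $\gamma_*$, and $m(\gamma,0)<\mu$ yields $\widetilde t$.

(b) By Condition 1, both functions are continuous and strictly increasing on $\mathbb R$, equal one at zero, and are unbounded. On the $\overline\Gamma$-scale, fix $\epsilon>0$. The strong law gives $J_I(\gamma-\epsilon)<\overline\Gamma<J_I(\gamma+\epsilon)$ for all large $I$, and then $|\gamma_I-\gamma|<\epsilon$. On the $\gamma$-scale, $\gamma_I=\gamma$. ∎

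### A.2: Proof of Theorem 3.1

By Lemma 1, only the claims about power remain. Fix $g$ strictly between $\gamma$ and $\gamma_*$. Replacing $q_{I,i}$ by $q_i$ changes the following sum by at most $\Delta_I$, so the strong law gives
$$
I^{-1}\sum q_{I,i}\{A_i-\operatorname{expit}(gd_i)\}\longrightarrow\mu-m(g,0).
$$
If $\gamma<\gamma_*$, then eventually $\gamma_I<g$, so $\liminf N_I/I\ge\mu-m(g,0)>0$. If $\gamma>\gamma_*$, then likewise $\limsup N_I/I<0$.

Next, $\sigma_I=o(I)$. This is immediate for bounded scores. In general, the strong law implies $\max_{i\le I}q_i=o(I)$, and so
$$
\sigma_I\le\Big(\sum q_{I,i}^2\Big)^{1/2}\le\Delta_I+\Big(\max_{i\le I}q_i\cdot\sum q_i\Big)^{1/2}=o(I).
$$
Also $\sigma_I>0$ whenever $N_I\neq0$. Hence $N_I/\sigma_I$ tends to $+\infty$ in the first case and to $-\infty$ in the second.

The approximate $p$-value therefore tends to zero and to one, respectively. So does the exact $p$-value, because Chebyshev's inequality under $P_I$ bounds $p_I$ by $\sigma_I^2/N_I^2$ when $N_I>0$, and bounds $1-p_I$ by the same quantity when $N_I<0$. The limits of the power follow by bounded convergence. ∎

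### A.3: Proof of Theorem 3.2

Lemma 1 supplies $\widetilde t$. Fix $t>\widetilde t$ and $c>\omega_1(t)$, so that $\mu<\omega_1(t)<c$. Given the data, let $Q_I$ be the law on $\{0,1\}^I$ with independent coordinates of means $\operatorname{expit}(\gamma d_i+tq_i)$. The $i$th mean depends on pair $i$ alone.

*Step 1: The likelihood ratio.* A Bernoulli variable with log odds $x$ takes the value $a\in\{0,1\}$ with log probability $ax-\ell(x)$. This expression is 1-Lipschitz in $x$. Replacing $\gamma_I$ by $\gamma$ therefore changes $\log P_I(b)$ by at most $|\gamma_I-\gamma|\sum d_i=o(I)$. After this replacement, $\log\{P_I(b)/Q_I(b)\}$ is exactly
$$
\sum\{\ell(\gamma d_i+tq_i)-\ell(\gamma d_i)\}-t\sum q_ib_i .
$$
The first sum has iid terms lying in $[0,tq_i]$, so it equals $I\omega_0(t)+o(I)$. The sum $\sum q_ib_i$ is within $\Delta_I$ of $S(b)$. None of these error bounds depends on $b$. Thus
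$$
P_I(b)=Q_I(b)\,e^{I\omega_0(t)-tS(b)+o(I)}\qquad\text{uniformly in }b\in\{0,1\}^I.\tag{2}
$$

*Step 2: The typical event under $Q_I$.* Take iid uniform variables $U_i$ on $[0,1]$, independent of the data, and put
$$
B_i=\mathbf 1\{U_i\le\operatorname{expit}(\gamma d_i+tq_i)\}.
$$
Given the data, $B=(B_1,\dots,B_I)$ has law $Q_I$. Unconditionally, the $q_iB_i$ are iid with mean $\omega_1(t)$, and the $q_iA_i$ are iid with mean $\mu$. The strong law and $\Delta_I=o(I)$ give $S(B)/I\to\omega_1(t)$ and $T/I\to\mu$. So, almost surely, $T\le S(B)\le cI$ for all large $I$. Integrating out the $U_i$, by Fubini's theorem and bounded convergence, gives
$$
Q_I(T\le S\le cI)\longrightarrow1\tag{3}
$$
for almost every data sequence.

*Step 3: Summation.* Sum (2) over $\{T\le S\le cI\}$ for a lower bound on $p_I$, and over $\{S\ge T\}$ for an upper bound:
$$
Q_I(T\le S\le cI)\,e^{I\omega_0(t)-tcI+o(I)}\le p_I\le e^{I\omega_0(t)-tT+o(I)}.
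$$
By (3) and $T/I\to\mu$, almost surely
$$
t\mu-\omega_0(t)\le\liminf_{I\to\infty}\frac{-\log p_I}{I}\le\limsup_{I\to\infty}\frac{-\log p_I}{I}\le tc-\omega_0(t).
$$
Apply this with $t=\widetilde t+1/k$ and $c=\omega_1(t)+1/k$ for $k=1,2,\dots$, discarding countably many null sets. The function $\omega_1$ is continuous by Lemma 1, and $\omega_0$ is Lipschitz with constant $E(q_i)$. Both bounds therefore tend to $\mu\widetilde t-\omega_0(\widetilde t)$ as $k\to\infty$. ∎
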